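# Functional Regression under Functional Measurement Error of Arbitrary Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrections for functional measurement error in generalized functional linear models usually rely on a model for the error law. We show that two replicates of each curve make such a model unnecessary, and we determine the cost of doing without it. For errors with exponential moments, a pairwise estimating equation attains the rate $\sqrt{p/n}$ on a well-conditioned $p$-dimensional sieve whenever $p/n\to0$. The guarantee covers every solution, every noise level and every canonical exponential family. For errors with only a finite variance, the rate is multiplied by at most $(n/p)^{C/\log\log(n/p)}$. Over Sobolev classes of slopes, the rate exponent for Gaussian errors is attained even when the errors have no moments. For a binary response, lower bounds show that a subpolynomial loss of this form is necessary under error tails $\exp(-|u|^\gamma)$ with $\gamma<1$, whereas there is no loss for $\gamma>1$.

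## 1 Introduction

A curve recorded with error usually carries an error that is itself a curve, and ignoring it biases the estimated slope. Optimal rates without measurement error were obtained by Hall & Horowitz (2007) and Dou, Pollard & Zhou (2012). Functional errors in the linear model were treated by Chakraborty & Panaretos (2017) and Chen, Guo & Qiao (2022). For generalized models, Jadhav & Ma (2018) applied the conditional score of Stefanski & Carroll (1987) to a model truncated at $p$ basis functions. Their main theorem, for a binary response, states that some root lies within $O_P(\sqrt{p/n})$ of the truth. It assumes a Gaussian error with known covariance, an upper bound on that covariance relative to the design, and $p^4/n\to0$. Their result for a normal response assumes $p^3/n\to0$. Later proposals use regression calibration (Luan et al., 2023) or simulation-extrapolation (Cai, Xie & Ogden, 2026).

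Non-Gaussian errors have mainly been studied in fixed dimension. The closest work is Huang & Wang (2001), who corrected logistic regression using replicates and exponential weights. They leave the error law unspecified but need its moment generating function. Woolsey & Huang (2025) use four moments of the error, which reduces the bias without removing it in general.

Theorem 1 below weakens the growth condition of Jadhav & Ma to $p/n\to0$, removes normality and the small-noise condition, accounts for truncation, and controls all solutions. Theorem 2 replaces exponential moments by a finite variance, and Theorem 3 needs no moments. Theorem 4 gives the minimax rates for a binary response. To our knowledge, the loss that it identifies for heavy tails is new even with two scalar covariates.

Several ingredients are borrowed. Comparing pairs of subjects to eliminate nuisance parameters goes back to Kalbfleisch (1978) and Liang & Qin (2000). The exponential weights and the use of a replicate as an instrument follow Huang & Wang (2001). Ray Choudhury et al. (2026) use monotone estimating equations and projected iterations for missing covariates. Estimating the error characteristic function from replicate differences follows Delaigle, Hall & Meister (2008). Polynomial continuation of a characteristic function appears in Meister (2007).

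## 2 Methods

Let $H=L^2[0,1]$, or any separable Hilbert space, with orthonormal basis $(\rho_k)$. Write $v_k=\langle v,\rho_k\rangle$. The pairs $(X_i,Y_i)$, $i\le n$, are independent but need not be identically distributed, so the curves may be deterministic. Given $X_i$, the response has density
$$\exp\{y\eta_i-\Phi(\eta_i)\},\qquad \eta_i=\alpha+\langle\beta,X_i\rangle, \tag{2.1}$$
with respect to a measure $h$. Any dispersion parameter is absorbed in $(\alpha,\beta,h)$. Our slope estimators use neither $h$ nor $\alpha$. We observe $Y_i$ and
$$W_i^{(l)}=X_i+U_i^{(l)},\qquad l=1,2, \tag{2.2}$$
where the $U_i^{(l)}$ are i.i.d. with an unknown law and independent of all $(X_j,Y_j)$. A single measurement $W_i$ with a centred Gaussian error of known covariance is a special case. Indeed, if $U_i'$ is a simulated independent copy of the error, then $W_i\pm U_i'$ satisfy (2.2).

Let $\Pi$ be the projection on $H_p=\mathrm{span}(\rho_1,\dots,\rho_p)$, and assume $N=n/p\ge16$. Draw an ordered pair $(I,J)$ of distinct indices uniformly, independently of everything else. We write $E_n$ for the average over $(I,J)$ with the sample fixed, and $E$ for the full expectation. Put
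$$\Xi=X_I-X_J,\qquad T=\tfrac12(Y_I-Y_J)\mathbf 1\{|Y_I-Y_J|\le1\},$$
$$V^{(l)}=\Pi(W_I^{(l)}-W_J^{(l)}),\qquad D=W_I^{(1)}-W_I^{(2)}.$$
The law of $D$ is symmetric, and
$$V^{(l)}=\Pi(\Xi+D^{(l)}), \tag{2.3}$$
where $D^{(1)},D^{(2)}$ are i.i.d. with the law of $D$ and independent of $(\Xi,Y_I,Y_J)$.

The prediction norm is given by $\|v\|_\Gamma^2=E\langle v,\Xi\rangle^2/2$. This is the variance of $\langle v,X_i\rangle$ for i.i.d. curves and the sample variance for deterministic curves. Let
$$\delta_p=\|\beta-\Pi\beta\|_\Gamma,\qquad \lambda_p=\min\{\|v\|_\Gamma^2:v\in H_p,\ \|v\|=1\}.$$
Fix a known constant $M\ge3$.

**Assumption 1.** We have $|\alpha|\le M$ and $\|\beta\|\le M$. All $\eta_i$ lie in a closed interval $\mathcal I$, possibly unbounded, contained in the interior of the natural parameter space. Also $(h\otimes h)\{0<|y-y'|\le1\}>0$.

**Assumption 2.** We have $\lambda_p>0$, and for all $v\in H$ and $\|b\|\le1$,
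$$Ee^{\langle b,X_I\rangle^2/M^2}\le M,\qquad E\{\langle v,\Xi\rangle^2e^{\langle b,X_I\rangle^2/M^2}\}\le M\,E\langle v,\Xi\rangle^2.$$

For binary, normal and Poisson responses we may take $\mathcal I=\mathbb R$. The condition on $h$ holds for every nondegenerate family after rescaling $Y$. The inequalities in Assumption 2 hold if $\|X_i\|\le M$, as in Jadhav & Ma (2018). For large $M$ they also hold for i.i.d. Gaussian curves. The positive constants $c,C$ depend only on $h$, $\mathcal I$ and the constants in the assumptions in force, never on $n$ or $p$.

For an even function $w$, define
$$G_w(b)=E\{w(T)\,T\,\Xi\,e^{-T\langle b,\Xi\rangle}\}. \tag{2.4}$$
Proposition 1 shows that $G_w(\beta)=0$ and that $G_w(b)$ points towards $\beta$. We estimate $\Pi G_w$ by continuous maps $\Psi$ on $\mathcal B=\{b\in H_p:\|b\|\le M\}$. Call $\hat\beta\in\mathcal B$ a *solution* if
$$\langle b-\hat\beta,\Psi(\hat\beta)\rangle\le0\quad\text{for all }b\in\mathcal B. \tag{2.5}$$
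Every root in $\mathcal B$ is a solution, and every interior solution is a root. A solution always exists, by Brouwer's theorem applied to $b\mapsto\mathrm{proj}_{\mathcal B}\{b+\Psi(b)\}$.

### 2.1 Light-Tailed Errors

Consider
$$\Psi_1(b)=E_n\big[T\,V^{(2)}\min\{e^{-T\langle b,V^{(1)}\rangle},N^{1/3}\}\big].$$

**Assumption 3.** For some $M_1<\infty$, $Ee^{3\langle b,D\rangle}\le M_1$ whenever $\|b\|\le M$.

Every Gaussian error satisfies this. With $\|\xi\|_{\psi_1}=\inf\{t:Ee^{|\xi|/t}\le2\}$, set
$$\kappa_p^*=\sup\{\|\langle v,V^{(1)}\rangle\|_{\psi_1}^2:v\in H_p,\ \|v\|_\Gamma=1\}.$$
Assumptions 2 and 3 give $1\le\kappa_p^*\le C/\lambda_p$.

**Theorem 1.** *Under Assumptions 1–3, there is a random variable $Z\ge0$ with*
$$EZ\le C\big(\sqrt{\kappa_p^*\,p/n}+\delta_p\big)$$
*such that $\Psi=\Psi_1$ satisfies*
$$\langle b-\Pi\beta,\Psi(b)\rangle\le-c\big(\|b-\beta\|_\Gamma^2-Z^2\big)\quad\text{for all }b\in\mathcal B. \tag{2.6}$$
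*Consequently, every solution satisfies $\|\hat\beta-\beta\|_\Gamma\le Z$.*

**Proof.** Let $Z_1$ be the uniform error in Proposition 5(a), and let $x=\|b-\beta\|_\Gamma$. By Proposition 1,
$$\langle b-\Pi\beta,\Psi(b)\rangle\le-cx^2+C\delta_px+Z_1(x+\delta_p)\le-\tfrac c2x^2+C(Z_1+\delta_p)^2.$$
Take $Z=C(Z_1+\delta_p)$. For the last claim, put $b=\Pi\beta$ in (2.5). ∎

Jadhav & Ma take $\beta\in H_p$, and their argument treats the curvature as bounded below uniformly in $p$. When $\beta\in H_p$, Theorem 1 and Markov's inequality give
$$P\Big(\sup_{b\in\mathcal B:\ \|b-\beta\|\ge\zeta\sqrt{p/n}}\langle b-\beta,\Psi_1(b)\rangle<0\Big)\ge1-\frac{C}{\zeta\lambda_p}\qquad\text{for all }n\ge16p.$$
This has the form of their conclusion, but it holds throughout the part of $\mathcal B$ outside the small ball. Proposition 6 treats the logistic intercept and the variance of a normal response.

No starting value is needed for computation. Let $\bar\Psi\ge1$ be an upper bound for $\|\Psi\|$ on $\mathcal B$, such as $1+N^{1/3}E_n\|V^{(2)}\|$ for $\Psi_1$. Put $R=\lceil(n\bar\Psi)^2\rceil$ and $\theta=M/(\bar\Psi\sqrt R)$, and iterate $b^{r+1}=\mathrm{proj}_{\mathcal B}\{b^r+\theta\Psi(b^r)\}$ from $b^1=0$. Then
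$$\|b^{r+1}-\Pi\beta\|^2\le\|b^r-\Pi\beta\|^2+2\theta\langle b^r-\Pi\beta,\Psi(b^r)\rangle+\theta^2\bar\Psi^2.$$
Sum over $r\le R$ and use (2.6) and convexity. The average $\bar b$ of the iterates satisfies $\|\bar b-\beta\|_\Gamma^2\le Z^2+C/n$. The expected number of steps is polynomial in $n$.

### 2.2 Errors with Finite Variance

Without exponential moments, the mean of $e^{z\langle b,V^{(1)}\rangle}$ may exist only for imaginary $z$. We therefore remove the error at small imaginary arguments and extrapolate to $z=-T$. For $x\ge16$ put
$$\mathcal L(x)=\exp\Big(\frac{\log x}{\log\log x}\Big),\qquad K(x)=\Big\lceil\frac{2\log x}{\log\log x}\Big\rceil.$$
Take $K=K(N)$ and $t_j=j/(2M^2K)$ for $0\le j\le K$. Let $\ell_0,\dots,\ell_K$ be the Lagrange basis polynomials for the nodes $it_0,\dots,it_K$. Define
$$\chi(v)=E\cos\langle v,D\rangle,\qquad \hat\chi(v)=\max\{\tfrac12,E_n\cos\langle v,D\rangle\},$$
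$$\Psi_2(b)=\sum_{j=0}^K\frac{E_n\big[T\,V^{(2)}\,\mathrm{Re}\{\ell_j(-T)e^{it_j\langle b,V^{(1)}\rangle}\}\big]}{\hat\chi(t_jb)}.$$

**Assumption 4.** For all $v$, $E\langle v,D\rangle^2\le M\|v\|^2$.

Let $\kappa_p=\sup\{E\langle v,V^{(1)}\rangle^2/2:v\in H_p,\ \|v\|_\Gamma=1\}$. This is the reciprocal of the smallest reliability ratio on $H_p$, and $1\le\kappa_p\le C/\lambda_p$.

**Theorem 2.** *Under Assumptions 1, 2 and 4, the conclusions of Theorem 1 hold for $\Psi=\Psi_2$ with*
$$EZ\le C\big(\sqrt{\kappa_p\,p/n}\;\mathcal L(n/p)^C+\delta_p\big).$$

**Proof.** Repeat the proof of Theorem 1 with Proposition 5(b). ∎

Since $\mathcal L(x)=x^{o(1)}$, the condition $p/n\to0$ still gives consistency when $\kappa_p$ is bounded and $\delta_p\to0$.

### 2.3 Errors without Moments

Fix $s>0$, $a>1$ and $a'\ge0$, and write
$$|v|_a^2=\sum_kk^{-a}v_k^2,\qquad d=2s+a+1+(a-a')_+.$$
The next assumption links the covariance of the curves to the basis, as in Cardot & Johannes (2010).

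**Assumption 5.** The pairs $(X_i,Y_i)$ are i.i.d. and $\sum_kk^{2s}\beta_k^2\le M^2$. Moreover, $\|v\|_\Gamma\ge|v|_a/M$ for all $v$, and $Ee^{\langle v,\Xi\rangle^2/M^2}\le2$ whenever $|v|_a\le1$.

**Assumption 6.** $P(|\langle v,D\rangle|>M)\le1/8$ whenever $|v|_{a'}\le1$.

Assumption 6 only fixes the scale of the error. With $a'=0$, every probability law on $H$ satisfies it for some $M$.

Take $p=\lceil n^{1/d}\rceil$. Assumption 5 gives $\|v\|_\Gamma\asymp|v|_a$ and, for $b\in H_p$,
$$\|b-\beta\|\le p^{a/2}|b-\Pi\beta|_a+Mp^{-s},\qquad \delta_p^2+\frac{p^{1+(a-a')_+}}n\le Cp^{-2s-a}. \tag{2.7}$$

The instrument $V^{(2)}$ may now have no mean, so we replace it by numerical differentiation. Use the nodes of Section 2.2 with $K=K(n)$. Put $\sigma_k=k^{-\min(a,a')/2}$ and $v^{jlk}=t_jb+t_l\rho_k/\sigma_k$, and define
$$\Psi_3(b)=\sum_{k\le p}\sigma_k\rho_k\ \mathrm{Re}\sum_{j,l=0}^K\frac{\ell_l'(0)\,E_n\{T\ell_j(-T)e^{i\langle v^{jlk},V^{(1)}\rangle}\}}{\hat\chi(v^{jlk})}.$$
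Split the sample into $R=\lceil\log^3n\rceil$ blocks of size $\lfloor n/R\rfloor$, and let $\Psi_3^r$ be computed from block $r$. Let $\Lambda=\mathrm{diag}(k^a)_{k\le p}$ and $\theta=1/\log n$. Starting at $b^1=0$, let $b^{r+1}$ be the projection of $b^r+\theta\Lambda\Psi_3^r(b^r)$ on $\mathcal B$ in the norm $|\cdot|_a$. Set $\hat\beta=b^{R+1}$.

**Theorem 3.** *Under Assumptions 1, 2, 5 and 6, for $n\ge C$,*
$$E\|\hat\beta-\beta\|\le n^{-s/d}\,\mathcal L(n)^C.$$

**Proof.** Let $x_r=|b^r-\Pi\beta|_a$ and $e_r=|\Lambda\{\Psi_3^r(b^r)-\Pi G_1(b^r)\}|_a$. Since $b^r$ is independent of block $r$, Proposition 5(c) gives
$$Ee_r^2\le\mathcal L(n)^Cn^{-1}\sum_{k\le p}k^a\sigma_k^2\le\mathcal L(n)^Cp^{1+(a-a')_+}/n.$$
By Proposition 1,
$$\langle b^r-\Pi\beta,G_1(b^r)\rangle\le-cx_r^2+Cx_r\delta_p,\qquad |\Lambda\Pi G_1(b^r)|_a\le C(x_r+\delta_p).$$
Projection is nonexpansive, so for large $n$,
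$$\begin{aligned}x_{r+1}^2&\le x_r^2+2\theta\{-cx_r^2+x_r(C\delta_p+e_r)\}+C\theta^2(x_r+\delta_p+e_r)^2\\&\le(1-c\theta)x_r^2+C\theta(\delta_p^2+e_r^2).\end{aligned}$$
Hence $Ex_{R+1}^2\le M^2e^{-c\log^2n}+C(\delta_p^2+\max_rEe_r^2)$. Now apply (2.7). ∎

## 3 Minimax Rates

Let the response be binary, and allow any fixed number $m\ge2$ of replicates. We consider two settings.

- **(F) Functional:** $H=L^2[0,1]$, $(s,a,a')$ are as in Section 2.3, and $\epsilon_n=n^{-s/d}$.
- **(D) Fixed or diverging dimension:** $H=\mathbb R^p$ with $p\ge2$, $s=a=a'=0$, $d=1$, and $\epsilon_n=\sqrt{p/n}$.

Let $\mathcal P_0$ be the class of models satisfying Assumptions 1, 2, 5 and 6. For $\gamma>0$, let $\mathcal P_\gamma$ be the subclass in which
$$E\exp(|\langle v,D\rangle/M|^\gamma)\le2\quad\text{whenever }|v|_{a'}\le1.$$
Write $\mathcal R_\gamma=\inf_{\hat\beta}\sup_{\mathcal P_\gamma}E\|\hat\beta-\beta\|$. Constants may now also depend on $\gamma$ and $m$.

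**Theorem 4.** *Let $M\ge M_0(\gamma,m,s,a,a')$, and let $\epsilon_n$ be sufficiently small.*

*(a) If $1<\gamma\le2$, then $c\epsilon_n\le\mathcal R_\gamma\le C\epsilon_n$ in both settings.*

*(b) If $0<\gamma<1$ in either setting, or $\gamma=0$ in setting (F), then*
$$\epsilon_n\,\mathcal L(1/\epsilon_n)^{c}\le\mathcal R_\gamma\le\epsilon_n\,\mathcal L(1/\epsilon_n)^{C}.$$

*The lower bounds hold even if the error law is known. In (a) that law can be taken to be Gaussian.*

**Proof.** For $\gamma>1$, Assumption 3 holds and $\kappa_p^*\le Cp^{(a-a')_+}$. Theorem 1, together with (2.7) in setting (F), gives the upper bound in (a). The upper bound in (b) follows from Theorem 3 in setting (F). In setting (D) it follows from Theorem 2, applied with a larger $M$.

For the lower bounds we use Proposition 9. Since $\mathcal P_{1/2}\subset\mathcal P_0$, we may assume $\gamma>0$. Take $K=0$ in (a), and
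$$K=\lfloor c_1\log(1/\epsilon_n)/\log\log(1/\epsilon_n)\rfloor$$
in (b). For small $c_1$ we have $8^KB^3\le\epsilon_n^{-1/2}$. Take $q=\lfloor p/2\rfloor$ in (D) and $q=\lfloor(n4^{-K})^{1/d}\rfloor$ in (F). In both cases $\vartheta q/n\le\epsilon_n^2$, and the conditions of Proposition 9 hold. Its bound is at least $c2^K\epsilon_n$ in (D), and at least $cq^{-s}\ge c4^{Ks/d}\epsilon_n$ in (F). ∎

In particular, uniform root-$n$ estimation can be impossible with two bounded covariates and a known error law having moments of all orders.

## 4 Conclusion

Given two replicates, the scale of the error determines the rate exponent in functional logistic regression. In the worst case, the shape of its law costs a further factor $n^{\Theta(1/\log\log n)}$. This factor disappears for sufficiently light tails.

The boundary $\gamma=1$ and the best constant in the exponent of $\mathcal L$ remain open. We claim optimality only for a binary response. The estimators need the bound $M$, and optimal tuning in setting (F) needs $(s,a,a')$. The constants have not been optimized, and we have not studied numerical performance.

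## References

Cai, X., Xie, F. & Ogden, R. T. (2026). Scalar-on-function regression with measurement error in the functional regressors. arXiv:2610.00867.

Cardot, H. & Johannes, J. (2010). Thresholding projection estimators in functional linear models. *J. Multivariate Anal.* 101, 395–408.

Chakraborty, A. & Panaretos, V. M. (2017). Regression with genuinely functional errors-in-covariates. arXiv:1712.04290.

Chen, C., Guo, S. & Qiao, X. (2022). Functional linear regression: dependence and error contamination. *J. Bus. Econom. Statist.* 40, 444–457.

Delaigle, A., Hall, P. & Meister, A. (2008). On deconvolution with repeated measurements. *Ann. Statist.* 36, 665–685.

Dou, W. W., Pollard, D. & Zhou, H. H. (2012). Estimation in functional regression for general exponential families. *Ann. Statist.* 40, 2421–2451.

Hall, P. & Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Ann. Statist.* 35, 70–91.

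Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Huang, Y. & Wang, C. Y. (2001). Consistent functional methods for logistic regression with errors in covariates. *J. Amer. Statist. Assoc.* 96, 1469–1482.

Ingham, A. E. (1934). A note on Fourier transforms. *J. London Math. Soc.* 9, 29–32.

Jadhav, S. & Ma, S. (2018). Functional measurement error in functional regression. arXiv:1809.06464.

Kalbfleisch, J. D. (1978). Likelihood methods and nonparametric tests. *J. Amer. Statist. Assoc.* 73, 167–170.

Ledoux, M. & Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

Liang, K.-Y. & Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *J. R. Stat. Soc. B* 62, 773–786.

Luan, Y. et al. (2023). Scalable regression calibration approaches to correcting measurement error in multi-level generalized functional linear regression models with heteroscedastic measurement errors. arXiv:2305.12624.

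Meister, A. (2007). Deconvolving compactly supported densities. *Math. Methods Statist.* 16, 63–76.

Ray Choudhury, J., Verchand, K. A., Samworth, R. J. & Pananjady, A. (2026). Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.

Stefanski, L. A. & Carroll, R. J. (1987). Conditional scores and optimal scores for generalized linear measurement-error models. *Biometrika* 74, 703–716.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Woolsey, N. W. & Huang, X. (2025). Debiased inference in error-in-variable problems with non-Gaussian measurement error. arXiv:2505.02754.

## 5 Appendix

### 5.1 Appendix A

Assumptions 1 and 2 are in force throughout this part.

**Proposition 1.** *Let $w$ be even with $1\le w\le C$ on $[-\frac12,\frac12]$, and let $\|b\|\le M$. There is a symmetric bilinear form $Q$ such that, for all $v\in H$,*
$$\langle v,G_w(b)\rangle=-Q(v,b-\beta),\qquad c\|v\|_\Gamma^2\le Q(v,v)\le C\|v\|_\Gamma^2.$$
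*In particular, $|Q(v,v')|\le C\|v\|_\Gamma\|v'\|_\Gamma$.*

**Proof.** Condition on $(I,J,X_I,X_J)$. The density of $(Y_I,Y_J)$ is proportional to
$$\exp\{\tfrac12(y+y')(\eta_I+\eta_J)+\tfrac12(y-y')\langle\beta,\Xi\rangle\}.$$
On $\{|y-y'|\le1\}$, multiplication by $e^{-T\langle\beta,\Xi\rangle}$ makes this symmetric in $(y,y')$. Since $Tw(T)$ is antisymmetric and vanishes off that set, $G_w(\beta)=0$. The identity therefore holds with $b_t=\beta+t(b-\beta)$ and
$$Q(v,v')=\int_0^1E\{w(T)T^2\langle v,\Xi\rangle\langle v',\Xi\rangle e^{-T\langle b_t,\Xi\rangle}\}\,dt.$$
The upper bound follows from Assumption 2, the exchangeability of $I$ and $J$, and
$$e^{|\langle b_t,\Xi\rangle|/2}\le C\{e^{\langle b_t,X_I\rangle^2/M^4}+e^{\langle b_t,X_J\rangle^2/M^4}\}.$$

For the lower bound, suppose $\|v\|_\Gamma>0$ and tilt the law by $\langle v,\Xi\rangle^2/E\langle v,\Xi\rangle^2$. By Assumption 2 and Markov's inequality, the four inner products of $b,\beta$ with $X_I,X_J$ are all at most $C$ in absolute value with tilted probability at least $1/2$. On that event $e^{-T\langle b_t,\Xi\rangle}\ge c$, and $(\eta_I,\eta_J)$ lies in a fixed compact subset of $\mathcal I^2$. The conditional mean of $T^2$ is a continuous positive function of $(\eta_I,\eta_J)$, so it is at least $c$ there. ∎

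Let $O_i=(X_i,Y_i,U_i^{(1)},U_i^{(2)})$. A *kernel* is a function of $(O_I,O_J)$. For a real random variable, $\|\cdot\|_r$ denotes the $L^r$ norm.

**Proposition 2.** *(a) Let $\mathcal F$ be a finite set of real kernels with $E(f^2e^{|f|/L})\le\sigma^2$, and let $x=\log(2|\mathcal F|)$. Then*
$$E\max_{f\in\mathcal F}|(E_n-E)f|\le C(\sigma\sqrt{x/n}+Lx/n).$$
*(b) Let $A$ be an $\mathbb R^p$-valued kernel with $E\langle v,A\rangle^2\le C\|v\|^2$, and let $\phi$ be 1-Lipschitz. Then*
$$E\sup_{\|v\|\le1}|(E_n-E)\phi(\langle v,A\rangle)|\le CN^{-1/2}.$$
*In particular, $E\sup_{\|v\|\le1}E_n|\langle v,A\rangle|\le C$.*

**Proof.** Let $n'=\lfloor n/2\rfloor$ and $f_{ij}=f(O_i,O_j)$. As in Hoeffding (1963), $(E_n-E)f$ is the average over permutations $\pi$ of
$$\frac1{n'}\sum_{k\le n'}\{f_{\pi(2k-1)\pi(2k)}-Ef_{\pi(2k-1)\pi(2k)}\}. \tag{5.1}$$
For fixed $\pi$ the summands are independent.

(a) Let $|t|\le1/(2L)$. Symmetrization and convexity give
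$$Ee^{t(f_{ij}-Ef_{ij})}\le E\cosh(2tf_{ij})\le1+u_{ij},\qquad u_{ij}=2t^2E(f_{ij}^2e^{|f_{ij}|/L}).$$
The permutation average of a product of the $u_{ij}$ over $r$ disjoint pairs is at most
$$\frac{(\sum_{i\ne j}u_{ij})^r}{n(n-1)\cdots(n-2r+1)}\le(2e^2t^2\sigma^2)^r,$$
because the denominator is at least $(n/e)^{2r}$. Jensen's inequality and expansion of the product now yield
$$Ee^{tn'(E_n-E)f}\le(1+2e^2t^2\sigma^2)^{n'}.$$
The expected maximum is thus at most $x/(tn')+2e^2t\sigma^2$. Optimize over $0<t\le1/(2L)$.

(b) We may assume $\phi(0)=0$. Apply symmetrization to (5.1), and then the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12), which removes $\phi$ from the Rademacher average at the cost of a factor 2. The resulting bound is $(4/n')(\sum_kE\|A_{\pi(2k-1)\pi(2k)}\|^2)^{1/2}$. By Jensen's inequality, its average over $\pi$ is at most $C\sqrt{p/n'}$. ∎

**Proposition 3.** *Let $A,A'$ be $\mathbb R^p$-valued kernels with $E\langle v,A\rangle^2+E\langle v,A'\rangle^2\le C\|v\|^2$. Let $\phi_b=\phi(O_I,O_J,\langle b,A'\rangle)$, where $|\phi|\le L$ and $\phi$ is $L$-Lipschitz in its last argument. Put*
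$$\Delta=E\sup_{\|v\|,\|b\|\le1}|(E_n-E)\langle v,A\rangle\phi_b|.$$
*(a) We have $\Delta\le CLN^{-1/2}\log N$.*

*(b) Suppose also that $L\le N^{1/3}$ and that, for $v,b,b'$ in the unit ball,*
$$Ee^{|\langle v,A\rangle|}\le2,\qquad \|\phi_b\|_4\le C,\qquad \|\phi_b-\phi_{b'}\|_4\le C\|b-b'\|.$$
*Then $\Delta\le CN^{-1/2}$.*

**Proof.** Let $\tau=\sqrt N$ in (a) and $\tau=2\log N$ in (b). Let $F_{v,b}$ be the product of $\phi_b$ with $\langle v,A\rangle$ clipped to $[-\tau,\tau]$. With $g_v=(|\langle v,A\rangle|-\tau)_+$, clipping changes $\Delta$ by at most $2L\,E\sup_vE_ng_v$. Also,
$$|F_{v,b}-F_{v',b'}|\le L|\langle v-v',A\rangle|+L\tau|\langle b-b',A'\rangle|.$$
By Proposition 2(b), restricting $v$ and $b$ to nets of mesh at most $1/N$ therefore costs at most $CL\tau/N$. Recall that the unit ball has an $\varepsilon$-net with at most $(3/\varepsilon)^p$ points.

(a) Here $Eg_v\le C/\tau$, so Proposition 2(b) gives $E\sup_vE_ng_v\le CN^{-1/2}$. On the nets, $|F_{v,b}|\le L\sqrt N$ and $\|F_{v,b}\|_2\le CL$. Proposition 2(a) gives the claim.

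(b) Now $Eg_v+E(g_v^2e^{g_v/2})\le CEe^{|\langle v,A\rangle|-\tau}\le CN^{-2}$. Apply Proposition 2(a) on a $1/N$-net, and use the Lipschitz property of $g_v$ off the net. This gives $E\sup_vE_ng_v\le CN^{-1}\log N$. Clipping and discretization thus cost $O(N^{-2/3}\log N)$.

By Hölder's inequality, $\|F_{v,b}-F_{v',b'}\|_2\le C(\|v-v'\|+\|b-b'\|)$. Chain from $F_{0,0}=0$ through nets of mesh $2^{-j}$, $1\le j\le\lceil\log_2N\rceil$. Level $j$ has at most $e^{Cpj}$ increments. Each is bounded by $2L\tau$ and has $L^2$ norm at most $C2^{-j}$. Proposition 2(a) bounds the total by
$$C\sum_j\{2^{-j}\sqrt{j/N}+L\tau j/N\}\le C(N^{-1/2}+N^{-2/3}\log^3N)\le CN^{-1/2}.\qquad∎$$

**Proposition 4.** *Let $P_u(z)=\sum_j\ell_j(z)e^{it_ju}$. For real $u$ and complex $|z|\le1/2$,*
$$\sum_j|\ell_j(z)|\le C^K,\qquad |P_u(z)-e^{zu}|\le r_K(u):=\frac{|u|^{K+1}e^{|u|/2}}{(K+1)!}.$$
*Moreover, $\sum_j|\ell_j'(0)|\le2C^K$ and $|P_u'(0)-u|\le2r_K(u)$. If $u$ is random with $Ee^{cu^2}\le C$, and $K=K(x)$, then $\|r_K(u)\|_2\le Cx^{-1/2}$.*

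**Proof.** Since $|z-it_j|\le1$,
$$\sum_j|\ell_j(z)|\le\sum_j\frac{(2M^2K)^K}{j!(K-j)!}\le(4eM^2)^K.$$
The interpolation error is $\prod_j(z-it_j)$ times a divided difference of order $K+1$. The Hermite–Genocchi formula bounds the latter by $\max_{|\zeta|\le1/2}|u^{K+1}e^{\zeta u}|/(K+1)!$. Cauchy's estimate gives the two derivative bounds.

Finally, sub-Gaussian moment bounds and the Cauchy–Schwarz inequality give $\|r_K(u)\|_2\le(C/K)^{(K+1)/2}$. For $K=K(x)$ this is $x^{-1+o(1)}$. ∎

**Proposition 5.** *In (a) and (b), suprema are over $b\in\mathcal B$ and $v\in H_p$ with $\|v\|_\Gamma\le1$.*

*(a) Under Assumption 3, $w_b(t)=Ee^{t\langle b,D\rangle}$ satisfies the conditions of Proposition 1, and $Z_1=\sup|\langle v,\Psi_1(b)-G_{w_b}(b)\rangle|$ has $EZ_1\le C\sqrt{\kappa_p^*/N}$.*

*(b) Under Assumption 4, $E\sup|\langle v,\Psi_2(b)-G_1(b)\rangle|\le\sqrt{\kappa_p/N}\,\mathcal L(N)^C$.*

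*(c) Under Assumptions 5 and 6, for fixed $b\in\mathcal B$ and $k\le p$,*
$$\|\langle\rho_k,\Psi_3^r(b)-G_1(b)\rangle\|_2\le\sigma_kn^{-1/2}\mathcal L(n)^C.$$

**Proof.** (a) By symmetry of $D$, the function $w_b$ is even, and $1\le w_b\le M_1$ on $[-\frac12,\frac12]$. By (2.3), the unclipped version of $\Psi_1(b)$ has mean $\Pi G_{w_b}(b)$.

Put $u=\langle b,V^{(1)}\rangle$ and $L=N^{1/3}$. Assumptions 2 and 3 give $Ee^{3|u|}\le C$. Since $(x-L)_+\le x^3/L^2$ for $x\ge0$, the clipping bias is at most
$$L^{-2}E\{|\langle v,V^{(2)}\rangle|e^{3|u|/2}\}\le C\sqrt{\kappa_p^*}\,N^{-2/3}.$$
For $\phi_b=T\min(e^{-Tu},L)$ we have $\|\phi_b\|_4\le C$. With $u'=\langle b',V^{(1)}\rangle$,
$$\|\phi_b-\phi_{b'}\|_4\le\|u-u'\|_{12}\,\|e^{\max(|u|,|u'|)/2}\|_6\le C\|b-b'\|.$$
Rescale $\mathcal B$ to the unit ball and apply Proposition 3(b). Here $A$ is the vector of inner products of $V^{(2)}/\sqrt{\kappa_p^*}$ with a $\|\cdot\|_\Gamma$-orthonormal basis of $H_p$.

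(b) We have $\chi(t_jb)\ge1-t_j^2M^3/2\ge1/2$. Let $f_j$ be the kernel in the $j$th numerator of $\langle v,\Psi_2(b)\rangle$. Then
$$\Big|\frac{E_nf_j}{\hat\chi(t_jb)}-\frac{Ef_j}{\chi(t_jb)}\Big|\le2|(E_n-E)f_j|+4|Ef_j|\,|\hat\chi(t_jb)-\chi(t_jb)|, \tag{5.2}$$
and $|Ef_j|\le C^K\sqrt{\kappa_p}$. By Propositions 3(a) and 2(b), the expected suprema of these terms sum to at most $C^K\sqrt{\kappa_p/N}\log N$. Note that $C^K\log N\le\mathcal L(N)^C$.

By (2.3),
$$\sum_j\frac{Ef_j}{\chi(t_jb)}=\mathrm{Re}\,E\{T\langle v,\Xi\rangle P_{\langle b,\Xi\rangle}(-T)\}.$$
By Proposition 4 and Cauchy–Schwarz, this differs from $\langle v,G_1(b)\rangle$ by at most $CN^{-1/2}$.

(c) We have $M|v^{jlk}|_{a'}\le(M+1)/(2M)\le2/3$. Assumption 6 therefore gives
$$\chi(v^{jlk})\ge\tfrac78\cos\tfrac23-\tfrac18>\tfrac12.$$
All the kernels in $\Psi_3$ are bounded by $C^K$. By (5.1) and the argument for (5.2), replacing $E_n,\hat\chi$ by $E,\chi$ changes the $k$th coordinate by at most $\sigma_kC^K\sqrt{R/n}$ in $L^2$. After this replacement, the coordinate equals
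$$\sigma_k\,\mathrm{Re}\,E\{TP_u(-T)P_x'(0)\},\qquad u=\langle b,\Xi\rangle,\quad x=\langle\rho_k,\Xi\rangle/\sigma_k.$$
Both $u$ and $x$ are uniformly sub-Gaussian. By Proposition 4 and Cauchy–Schwarz, this expression is within $C\sigma_kn^{-1/2}$ of $\sigma_kE(Te^{-Tu}x)=\langle\rho_k,G_1(b)\rangle$. ∎

**Proposition 6.** *Let $\hat\beta$ be any estimator with values in $\mathcal B$. Each estimator below has expected absolute error at most $C(N^{-1/2}+E\|\hat\beta-\beta\|_\Gamma)$.*

*(a) For a binary response, under Assumption 3 with symmetric errors and $EX_I=0$, estimate $\alpha$ by the projection on $[-M,M]$ of*
$$\log\frac{E_n[Y_I\min\{e^{-\langle\hat\beta,W_I^{(1)}\rangle/2},N^{1/3}\}]}{E_n[(1-Y_I)\min\{e^{\langle\hat\beta,W_I^{(1)}\rangle/2},N^{1/3}\}]}.$$
*(b) For a $N(\sigma^2\eta_i,\sigma^2)$ response, whose regression slope is $\sigma^2\beta$, under Assumption 3 or 4, estimate $\sigma^2$ by*
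$$\frac{E_n(Y_I-Y_J)^2}{2+[E_n(Y_I-Y_J)\langle\hat\beta,V^{(1)}\rangle]_+}.$$

**Proof.** (a) Let $m_1(b)=E\{Y_Ie^{-\langle b,X_I\rangle/2}\}$ and $m_0(b)=E\{(1-Y_I)e^{\langle b,X_I\rangle/2}\}$. Both lie in $[c,C]$, and $m_1(\beta)=e^\alpha m_0(\beta)$. Centring gives $E\langle v,X_I\rangle^2\le\|v\|_\Gamma^2$, so $|m_y(b)-m_y(\beta)|\le C\|b-\beta\|_\Gamma$.

Replacing $X_I$ by $W_I^{(1)}$ multiplies both functions by the same factor $Ee^{\langle b,U\rangle/2}\in[1,C]$. Also $(Ee^{3\langle b,U\rangle})^2=Ee^{3\langle b,D\rangle}$. The proof of Proposition 5(a), with a constant vector $A$, shows that the clipped averages have expected uniform error at most $CN^{-1/2}$. If that error is below $c/2$, use the Lipschitz property of the logarithm. Otherwise the trivial bound $2M$ is at most a constant times that error.

(b) Direct calculation gives $\sigma^2=E(Y_I-Y_J)^2/\{2+E(Y_I-Y_J)\langle\beta,\Xi\rangle\}$, with denominator at least 2. The empirical numerator has expected error $O(n^{-1/2})$. Proposition 2(b), with $A=(Y_I-Y_J)V^{(1)}$, controls the denominator uniformly over $\mathcal B$. Finally, $|E(Y_I-Y_J)\langle b-\beta,\Xi\rangle|\le C\|b-\beta\|_\Gamma$. ∎

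### 5.2 Appendix B

The constants in this part do not depend on $M$.

**Proposition 7.** *For $0<\gamma<1$ and $\varepsilon>0$, there is a positive probability density $f$ with an entire extension such that*
$$f(u)\le Ce^{-c|u|^\gamma},\qquad |f(u+z)|\le Cf(u)e^{\varepsilon|z|}\qquad(u\in\mathbb R,\ z\in\mathbb C).$$

**Proof.** Choose $\gamma<\gamma'<1$ and put $a_j=j^{-1/\gamma'}$, so that $\sum a_j<\infty$. Following Ingham (1934), let
$$f_0(z)=\prod_{j\ge1}\Big\{\frac{\sin(a_jz)}{a_jz}\Big\}^2.$$
We have $|\sin z/z|\le e^{|\mathrm{Im}\,z|}\min(1,|z|^{-1})$. At least $\lfloor(|x|/e)^{\gamma'}\rfloor$ indices satisfy $a_j|x|\ge e$. Hence
$$|f_0(x+iy)|\le Ce^{C|y|-c|x|^{\gamma'}}.$$
The function $f_1(z)=\int f_0(z-t)e^{-|t|^\gamma}dt$ is entire. Subadditivity of $|\cdot|^\gamma$ gives
$$f_1(u)\ge ce^{-|u|^\gamma},\qquad |f_1(u+x+iy)|\le Ce^{-|u|^\gamma+|x|^\gamma+C|y|}.$$
Thus $|f_1(u+z)|\le Cf_1(u)e^{C|z|}$. Dilate $f_1$ by a sufficiently large constant and normalize. ∎

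The next result constructs one function $\varphi$ whose posterior mean is nearly $-1$ among cases and nearly $+1$ among controls.

**Proposition 8.** *Take $f$ from Proposition 7 with $\varepsilon=1/(20m)$, and let $g_0(x)=e^{-1/(1-x^2)}\mathbf 1\{|x|<1\}$. For each integer $K\ge2$, there are functions $g,\varphi$ on $[-1,1]$ with*
$$g_0\le g\le1,\qquad 1+|\varphi|\le B:=K^{C_1K},$$
*and the following property. Let $y=\pm1$, let $S$ have density proportional to $e^{yx}g(x)$, and let $\xi=(\xi_1,\dots,\xi_m)$ be measurements of $S$ with independent additive errors of density $f$. Then*
$$|E\{y+\varphi(S)\mid\xi\}|\le C2^{-K}. \tag{5.3}$$

**Proof.** Let
$$P(z)=\int_0^z(1-u^2)^Kdu\Big/\int_0^1(1-u^2)^Kdu.$$
Then $P(\pm1)=\pm1$, and the denominator is at least $1/(K+1)$. Since $|1-z^2|\le11/25$ when $|z-y|\le1/5$, we have $|P(z)-y|\le C2^{-K}$ on that disc. Define
$$g=g_0+2^{-K},\qquad \varphi=-\frac{P(-d/dx)g_0}{g}.$$
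The polynomial $P$ has degree $2K+1$, and its absolute coefficients sum to at most $(K+1)2^K$. The standard estimate $\|g_0^{(j)}\|_\infty\le(Cj)^{2j}$ gives the bound on $\varphi$.

Put $\nu(x)=e^{yx}\{yg_0-P(-d/dx)g_0\}(x)$. Integration by parts gives
$$\int e^{zx}\nu(x)\,dx=\{y-P(y+z)\}\int e^{(y+z)x}g_0(x)\,dx.$$
This is $O(2^{-K})$ for $|z|\le1/5$. Cauchy's estimate yields $|\int x^j\nu(x)\,dx|\le C2^{-K}5^jj!$.

The normalized likelihood $k(x)=\prod_lf(\xi_l-x)/f(\xi_l)$ satisfies $|k(z)|\le Ce^{|z|/20}$ on $\mathbb C$ and $c\le k\le C$ on $[-1,1]$, uniformly in $\xi$. By Cauchy's estimate on $|z|=20j$, its $j$th Taylor coefficient has modulus at most $C(e/20)^j/j!$. Therefore
$$\Big|\int k\nu\Big|\le C2^{-K}\sum_{j\ge0}(e/4)^j\le C2^{-K}.$$
The posterior mean in (5.3) has numerator $\int_{-1}^1k(x)\{\nu(x)+y2^{-K}e^{yx}\}dx$ and denominator $\int_{-1}^1k(x)e^{yx}g(x)dx\ge c$. ∎

**Proposition 9.** *For $0<\gamma<1$, take $K\ge2$ and $B$ as in Proposition 8. For $1<\gamma\le2$, take $K=0$ and $B=1$. Let $q\ge1$ satisfy $2q\le\dim H$, and put $\vartheta=q^{(a-a')_+}$. There is $c_0>0$ such that, if $M\ge M_0$,*
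$$q^d4^K\le n\qquad\text{and}\qquad 8^KB^3\sqrt{\vartheta q/n}\le c_0,$$
*then $\mathcal R_\gamma\ge c\,2^K\sqrt{\vartheta q^{a+1}/n}$, even when the error law is known.*

**Proof.** For $\gamma<1$, use $f,g,\varphi$ from Proposition 8. For $\gamma>1$, let $f$ be standard normal, $g=1$ and $\varphi=0$, so that (5.3) holds trivially. For a small constant $c_2\le1$, put
$$\mathcal J=\{q+1,\dots,2q\},\qquad \tau=c_22^K\sqrt{\vartheta/n},\qquad \varepsilon=\tau B\sqrt q\le c_04^{-K}B^{-2}.$$

*Construction.* Code the response as $y=2Y-1$. For $\omega\in\{\pm1\}^{\mathcal J}$, give $(y,S,(Z_j)_{j\in\mathcal J})$ the density on $\{\pm1\}\times[-1,1]\times\{\pm1\}^{\mathcal J}$ proportional to
$$e^{yx}g(x)\prod_{j\in\mathcal J}(1+\tau\omega_jz_jy)\{1+\tau\omega_jz_j\varphi(x)\}. \tag{5.4}$$
Let the remaining $Z_k$, $k\ge2$, be independent uniform signs. Set
$$X=S\rho_1+\sum_{k\ge2}k^{-a/2}Z_k\rho_k.$$
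The error has independent coordinates. The first has density $f$, coordinate $j\in\mathcal J$ is $N(0,j^{-a'})$, and the others vanish. Its law does not depend on $\omega$.

By (5.4), the logistic model holds with $\alpha=0$ and
$$\beta_\omega=2\rho_1+2\,\mathrm{artanh}(\tau)\sum_{j\in\mathcal J}\omega_jj^{a/2}\rho_j.$$
The $j$th factor in (5.4) equals $(1+\tau^2y\varphi)(1+\omega_jz_j\mu)$, where
$$\mu=\frac{\tau(y+\varphi)}{1+\tau^2y\varphi},\qquad |\mu|\le2\tau B.$$
Thus $(y,S)$ has density proportional to $e^{yx}g(x)\{1+\tau^2y\varphi(x)\}^q$, and the last factor is $1+O(\varepsilon^2)$ uniformly. Given $(y,S)$, the $Z_j$, $j\in\mathcal J$, are independent with means $\omega_j\mu$.

*Membership in $\mathcal P_\gamma$.* We have $\sum_kk^{2s}\beta_{\omega,k}^2\le4+Cq^d4^K/n\le C$. For $u_k=k^{-a/2}v_k$,
$$\langle v,X\rangle=u_1S+\sum_{k\ge2}u_k\{Z_k-E(Z_k\mid y,S)\}+\mu\sum_{j\in\mathcal J}\omega_ju_j.$$
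The first two terms are uncorrelated. Their total variance is at least $c|v|_a^2$, since the density of $S$ is at least $cg_0$. The last term is at most $2\varepsilon|v|_a$ in absolute value. So $\|v\|_\Gamma\ge c|v|_a$ when $c_0$ is small.

Hoeffding's inequality, applied given $(y,S)$, shows that $\langle v,X\rangle$ has sub-Gaussian norm at most $C|v|_a$. For large $M$ this gives Assumption 5 and, by Cauchy–Schwarz, Assumption 2. The conditions on $D$ follow from the tail bound on $f$.

*Distance between neighbours.* Let $\omega,\omega'$ differ only at $j$. For one subject, reveal
$$\mathcal O=(y,\xi,(Z_k)_{k\ne j}),$$
where $\xi$ holds the $m$ measurements of $S$. This can only increase the Kullback–Leibler divergence. The law of $(\mathcal O,S)$ is the same under $\omega$ and $\omega'$. Given $\mathcal O$, the mean of $Z_j$ is $\omega_j\bar\mu$, where $\bar\mu=E_\omega(\mu\mid\mathcal O)$.

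Let $E_0$ refer to the law with $\tau=0$ in (5.4), keeping the function $\mu$ unchanged. Put $\bar\mu_0=E_0(\mu\mid\mathcal O)$. By (5.3),
$$|\bar\mu_0|\le C\tau2^{-K}+C\tau^3B^2\le C\tau2^{-K}.$$
The likelihood ratio of $(\mathcal O,S)$ with respect to this law is
$$\varrho=\{1+O(\varepsilon^2)\}\prod_{k\in\mathcal J\setminus\{j\}}(1+\omega_kZ_k\mu).$$
Hence $E_0\varrho^2\le\{1+O(\varepsilon^2)\}(1+4\tau^2B^2)^q$, and so $E_0|\varrho-1|\le C\varepsilon$. Since $E_0\{\bar\mu(\mu-\bar\mu_0)\}=0$,
$$\begin{aligned}E_\omega\bar\mu^2=E_\omega(\bar\mu\mu)&=E_\omega(\bar\mu\bar\mu_0)+E_0\{(\varrho-1)\bar\mu(\mu-\bar\mu_0)\}\\&\le\tfrac12E_\omega\bar\mu^2+C\tau^24^{-K}+C\varepsilon\tau^2B^2.\end{aligned}$$
As $\varepsilon B^2\le c_04^{-K}$, it follows that $E_\omega\bar\mu^2\le C\tau^24^{-K}$.

The measurements of coordinate $j$ reduce by sufficiency to $Z_j+N(0,\sigma^2)$, with $\sigma^2=j^{a-a'}/m$. Given $\mathcal O$, its two possible densities are $p_0(x)\{1\pm\bar\mu\tanh(x/\sigma^2)\}$, where $p_0$ is the equal mixture of $N(\pm1,\sigma^2)$. Since $|\bar\mu|\le1/2$, their chi-squared divergence is at most
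$$8\bar\mu^2\min\{1,(1+\sigma^2)/\sigma^4\}\le C\bar\mu^2/\vartheta.$$
The Kullback–Leibler divergence between the two samples is therefore at most $Cn\tau^24^{-K}/\vartheta=Cc_2^2\le1$.

*Risk bound.* Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that, when all neighbouring divergences are at most 1, any estimator of $\omega$ has worst-case expected Hamming loss at least $cq$. Let $\mathcal H$ be the Hamming loss of the signs of $(\hat\beta_j)_{j\in\mathcal J}$. Then
$$\|\hat\beta-\beta_\omega\|\ge\tau q^{a/2}\sqrt{\mathcal H}\ge\tau q^{(a-1)/2}\mathcal H.$$
Taking expectations gives $\mathcal R_\gamma\ge c\tau q^{(a+1)/2}$, as required. ∎
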